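# Exact Gain Convergence in Model Reference Adaptive Control under Exogenous Disturbances via Randomized Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model reference adaptive control (MRAC), feedback gains are tuned online so that an unknown plant imitates a stable reference model. For controllable, noise-free, discrete-time plants, Wang, Baldi and van Waarde proved that the matching error can be driven to zero, using a finitely supported probing signal, exactly when the matching equations are solvable. Their later treatment of noise gives only approximate matching. We show that the exact equivalence survives disturbances if the adaptive law may randomize. The disturbance and the reference need only grow at most exponentially and be independent of the random draws. One law, which knows no bound on the plant or the disturbance, uses a single additive probing sample and a vanishing random perturbation of the feedback gain. Whenever the matching equations are solvable, its gains converge almost surely to a solution at the rate $t^{-1/4}$, up to logarithmic factors. We prove that the exponent $1/4$ is optimal, that deterministic laws cannot guarantee convergence even for arbitrarily small disturbances, and that no law tolerates factorial growth. The convergence result extends, without a rate, to input-output data from plants of unknown order, for controllers of a given lag.

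## I. Introduction

Model reference adaptive control (MRAC) adjusts a controller online so that an uncertain plant behaves like a prescribed model [4]. The ideal gains solve the *matching equations*. Convergence to such gains is stronger than tracking one reference signal, since it yields a controller that works for all references.

The data informativity framework asks exactly when data suffice for a control objective. It has led to a necessary and sufficient condition for gain convergence in noise-free MRAC [1]. Below we review what is known about noisy data, first in MRAC and then in randomized identification.

### A. State of the art on gain convergence in MRAC

The classical condition for gain convergence is persistence of excitation [4]. Concurrent learning and combined MRAC reduce it to excitation on a finite interval [5], [6]. Wang, Baldi and van Waarde [1, Theorems 2 and 3] settled the noise-free discrete-time problem: a convergent adaptive law with finitely supported probing exists if and only if the matching equations are solvable. They left the case of input-output data open.

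With noise, the conclusions are weaker. For offline data, [3] replaces exact matching by approximate matching. The closest online result is the continuous-time design of [2]. Under bounded process noise and an image condition on the data, its matching error tends to a residual that depends on the noise. Stability of the limit is guaranteed when the signal-to-noise ratio is large enough.

### B. State of the art on randomized excitation

Diminishing random excitation gives consistent estimates under stochastic noise [7]. Granichin and Fomin [8] showed that random test signals can also do so under bounded noise with no statistical structure. In both cases the test signal is never switched off, which the formulation of [1] does not allow. Randomizing the feedback gain instead was studied for linear-quadratic control in [9]. It gives a rate of order $t^{-1/4}$ under zero-mean stochastic noise that keeps exciting the plant.

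We borrow randomization from these works. The new difficulty is that the disturbance may be biased, may vanish, or may grow without bound. A perturbation of the gain acts only in proportion to the state, so it is not evident that it produces enough informative data.

### C. Contributions

Throughout, the reference and the disturbances are independent of the random draws of the controller. The positive results assume that they grow at most exponentially.

- We define a computable measure of informativity for disturbed closed-loop data. It controls the estimation error (Lemma 4), and it grows almost linearly in time whatever the disturbance is (Lemma 5).
- For controllable plants, we extend the equivalence of [1] to disturbed data (Theorem 1). When the matching equations are solvable, the gains converge almost surely to the minimum-norm solution at the rate $t^{-1/4}$, up to logarithms. Without noise they reach it in $2n+m+1$ steps (Theorem 2). Bounded references and disturbances give bounded signals (Theorem 3).
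- For laws with finitely supported probing, we show that randomization is necessary, that the exponent $1/4$ is optimal for every bounded reference, and that a growth restriction is necessary (Theorem 4).
- From noisy input-output data, we obtain convergence to an internally stabilizing, exactly matching controller of a given lag whenever one exists (Theorem 5). No bound on the plant order is needed.

### D. Outline

Section II collects notation and tools, and Section III states the problem. Section IV studies the informativity of disturbed data. Section V gives the adaptive law, its analysis and the lower bounds. Section VI treats input-output data, and Section VII concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\dagger$ for the Moore–Penrose inverse and $\operatorname{col}$ for vertical stacking. A matrix is *Schur* if its spectral radius is less than one. We abbreviate "almost surely" by a.s. As in [1], the matrices $U_-(t)$, $X_-(t)$ and $X_+(t)$ have the columns $u(j)$, $x(j)$ and $x(j+1)$, respectively, for $0\le j<t$.

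A sequence $f$ belongs to $\mathcal E$ if $|f(t)|\le M^{t+1}$ for some $M$ and all $t\ge0$. This class contains all bounded or polynomially growing sequences. By the Borel–Cantelli lemma, it also contains almost every path of any process with a uniformly bounded moment of some positive order.

### B. Three auxiliary results

**Lemma 1** ([10, Theorem 1]). *Let $x(t+1)=Ax(t)+Bu(t)$ be controllable, with $n$ states and $m$ inputs. For every $x(0)$, some input makes $\operatorname{col}(X_-(n+m),U_-(n+m))$ nonsingular.*

The next lemma is Gaussian integration by parts, also called Stein's identity [11].

**Lemma 2.** *Let $\xi$ be a standard normal vector, $\alpha$ a scalar and $h$ a row vector. Then*
$$\mathbb E\big[\arctan(\alpha+h\xi)\,\xi^\top\big]=\mathbb E\Big[\frac1{1+(\alpha+h\xi)^2}\Big]h .$$

**Lemma 3.** *Let $\Phi(t)$ converge to a Schur matrix. There are $c>0$ and $\rho\in(0,1)$ such that every solution of $x(t+1)=\Phi(t)x(t)+f(t)$ satisfies*
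$$|x(t)|\le c\rho^t|x(0)|+c\sum_{j=0}^{t-1}\rho^{t-1-j}|f(j)|.$$

*Proof.* In a suitable norm the limit is a strict contraction. In that norm, all but finitely many $\Phi(t)$ are contractions with a common factor $\rho<1$. Apply the variation of constants formula. ∎

## III. Problem Formulation

Consider the plant and the reference model
$$x(t+1)=A_{\rm s}x(t)+B_{\rm s}u(t)+w(t),\tag{1}$$
$$x_{\rm m}(t+1)=A_{\rm m}x_{\rm m}(t)+B_{\rm m}r(t),\tag{2}$$
with $x(t),x_{\rm m}(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $r(t)\in\mathbb R^p$. The pair $(A_{\rm s},B_{\rm s})$ and the disturbance $w$ are unknown. Here and in Section V, $(A_{\rm s},B_{\rm s})$ is controllable, $A_{\rm m}$ is Schur and $B_{\rm m}\ne0$. The standing assumptions of [1] imply these three conditions.

The matching equations are
$$A_{\rm s}+B_{\rm s}K=A_{\rm m},\qquad B_{\rm s}L=B_{\rm m}.\tag{3}$$
We keep the controller structure of [1],
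$$u(t)=\hat K(t)x(t)+\hat L(t)r(t)+v(t),\tag{4}$$
and define the matching error
$$\mu(t)=\big\|\,[\,A_{\rm s}+B_{\rm s}\hat K(t)-A_{\rm m}\quad B_{\rm s}\hat L(t)-B_{\rm m}\,]\,\big\|.\tag{5}$$

**Definition 1.** An *adaptive law* consists of a random sequence, called the *seed*, and Borel maps that compute $\hat K(t),\hat L(t),v(t)$ from the seed and the measurements up to time $t$. The signal $v$ must have finite support in every run. The law is *deterministic* if it ignores the seed.

We treat $x(0)$, $r$ and $w$ as deterministic. By conditioning, the results also cover random ones that are jointly independent of the seed.

**Problem 1.** Determine when an adaptive law achieves $\mu(t)\to0$ a.s. for every $x(0)$ and all $r,w\in\mathcal E$. Construct such a law without knowledge of the plant, and find the best exponent of convergence.

## IV. Informativity of Disturbed Closed-Loop Data

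We first solve an estimation problem. To serve both Sections V and VI, we pose it for a system
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+\eta(t)\in\mathbb R^q,\tag{6}$$
with input $u(t)=\hat K(t)y(t)+\hat L(t)r(t)+v(t)$. This section assumes only that $CB\neq0$ and $r,w,\eta\in\mathcal E$.

### A. Randomized gains and a measure of informativity

The seed consists of $v(0)\in\mathbb R^m$ and $\Xi(1),\Xi(2),\ldots\in\mathbb R^{m\times q}$, all with independent standard normal entries. For $t\ge1$, let $\mathcal F_t$ be the $\sigma$-algebra generated by $v(0),\Xi(1),\ldots,\Xi(t-1)$. The initial gains $\hat K(0),\hat L(0)$ are arbitrary fixed matrices.

For $k\ge1$, define the epoch $I_k=\{2^{k-1},\ldots,2^k-1\}$ and put $\varepsilon_k=2^{-k/4}$. For $t\in I_k$ we use
$$\hat K(t)=K_k+\varepsilon_k\Xi(t),\qquad \hat L(t)=L_k,\qquad v(t)=0.\tag{7}$$
The *nominal gain* $F_k=[K_k\ L_k]$ may be any $\mathcal F_{2^{k-1}}$-measurable matrix with $\|F_k\|\le k$. It need not be stabilizing.

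The input $u(0)$ is a nondegenerate Gaussian vector. The same holds for $u(t)$ given $\mathcal F_t$ whenever $y(t)\ne0$. Since $CB\ne0$, induction shows that a.s. $y(t)\ne0$ for all $t\ge1$. Gaussian tail bounds and the Borel–Cantelli lemma also give, a.s.,
$$\max_{t\in I_k}\|\Xi(t)\|\le k\quad\text{for all large }k.\tag{8}$$

Fix a nondecreasing sequence of positive integers $d_k=O(\log k)$. We write $f_k=\tilde O(g_k)$ if $|f_k|\le k^{cd_k^2}g_k$ for all large $k$, where $c$ is an absolute constant. How large $k$ must be may depend on the system, the signals and the seed. Note that $k^{cd_k^2}=2^{o(k)}$.

Let $J_k=\{t\in I_k: t+d_k\in I_k\}$. For $t\in J_k$, define
$$\xi(t)=\frac{\Xi(t)y(t)}{|y(t)|},\qquad Y(t)=\frac{\operatorname{col}(y(t+1),\ldots,y(t+d_k+1))}{|y(t)|}.$$
These vectors are known at time $2^k$. We denote the scalar entries of $Y(t)$ by $Y_i(t)$, and we use the convention that a quotient with zero denominator is zero.

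**Definition 2.** The *informativity level* of epoch $k$ is
$$S_k=\min_iS_{k,i},\qquad S_{k,i}=\sum_{t\in J_k}\frac1{1+Y_i(t)^2}.$$
The *best epoch* $b(k)$ is the first index in $\{1,\ldots,k\}$ with the largest level.

Let $\hat H^k$ be the matrix whose $i$th row is
$$\frac1{\varepsilon_kS_{k,i}}\sum_{t\in J_k}\arctan(Y_i(t))\,\xi(t)^\top,\tag{9}$$
and split it into $q\times m$ blocks $\hat H^k_0,\ldots,\hat H^k_{d_k}$. These estimate the closed-loop Markov parameters $H^k_j=C(A+BK_kC)^jB$. The bounded function $\arctan$ limits the effect of samples dominated by the disturbance. Bounded scores serve the same purpose in regression with oblivious outliers [12].

**Lemma 4.** *Almost surely, $\max_{j\le d_k}\|\hat H^k_j-H^k_j\|=\tilde O(2^{3k/4}/S_k)$.*

*Proof.* Write $d=d_k$ and $\Phi(s)=A+B\hat K(s)C$. Fix $t\in J_k$, and let $\mathcal G$ be generated by $\mathcal F_t$ and $\Xi(t+1),\ldots,\Xi(t+d)$. Given $\mathcal G$, the vector $\xi(t)$ is standard normal. We have
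$$u(t)=K_ky(t)+L_kr(t)+\varepsilon_k|y(t)|\xi(t),$$
and the gains at times $t+1,\ldots,t+d$ are $\mathcal G$-measurable. By linearity,
$$Y(t)=D(t)+\varepsilon_kH(t)\xi(t),$$
where $D(t)$ and $H(t)$ are $\mathcal G$-measurable. Block $j$ of $H(t)$ is $C\Phi(t+j)\cdots\Phi(t+1)B$, and block $0$ is $CB$.

Let $h_i(t)$ be row $i$ of $H(t)$, and set
$$\nu_i(t)=\arctan(Y_i(t))\,\xi(t)^\top-\frac{\varepsilon_kh_i(t)}{1+Y_i(t)^2}.$$
The bound $\|\Phi(s)\|\le\|A\|+\|B\|\|C\|(k+\|\Xi(s)\|)$ and the independence of the $\Xi(s)$ give $\mathbb E\|H(t)\|^2=\tilde O(1)$. Hence $\mathbb E|\nu_i(t)|^2\le c_0$, with $c_0$ independent of $k,i,t$.

Lemma 2 gives $\mathbb E[\nu_i(t)\mid\mathcal G]=0$, so $\mathbb E[\nu_i(t)\mid\mathcal F_t]=0$. Also, $\nu_i(t)$ is $\mathcal F_{t+d+1}$-measurable. Terms more than $d$ steps apart are therefore orthogonal, and
$$\mathbb E\Big|\sum_{t\in J_k}\nu_i(t)\Big|^2\le c_0(2d+1)2^k .$$
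By Chebyshev's inequality, the probability that one of these $q(d+1)$ sums has norm above $k2^{k/2}$ is $O(d_k^2/k^2)$. This is summable. Thus a.s. all the sums have norm at most $k2^{k/2}$ for large $k$.

Row (9) equals
$$\frac{\sum_{t\in J_k}\nu_i(t)}{\varepsilon_kS_{k,i}}+\frac1{S_{k,i}}\sum_{t\in J_k}\frac{h_i(t)}{1+Y_i(t)^2}.$$
The first term has norm at most $k2^{3k/4}/S_k$. The second is a convex combination of the rows $h_i(t)$. By (8), for large $k$ and $s\in I_k$, the matrices $\Phi(s)$ and $A+BK_kC$ have norm at most $k^2$ and differ by at most $k^2\varepsilon_k$. Telescoping the products shows that block $j$ of $H(t)$ is within $\tilde O(\varepsilon_k)$ of $H^k_j$, uniformly in $j$ and $t$. Finally, $\varepsilon_k\le2^{3k/4}/S_k$ because $S_k\le2^k$. ∎

### B. Informative epochs always occur

A sample contributes little to $S_k$ only if the output grows sharply just after it. The output cannot grow too fast in the long run, and the random gain prevents it from collapsing too fast. Together, these facts force many informative samples. The counting argument is that of Pliss's lemma in dynamical systems [13].

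**Lemma 5.** *Almost surely, $S_{b(k)}\ge2^kk^{-4d_k-7}$ for all large $k$.*

*Proof.* Put $T=2^k$. The constants $c_1,c_2,c_3,M$ below may depend on the seed, but not on $k$ or $t$.

We first bound the growth. By (7), (8) and $r,w,\eta\in\mathcal E$, we have $|x(t+1)|\le c_1k(|x(t)|+M^t)$ for $1\le t<T$. Induction on $t$ gives $|y(t)|\le(c_2k)^t$. Hence, for large $k$,
$$|y(t)|\le(k^2/2)^t,\qquad1\le t\le T.\tag{10}$$

Next we bound the decay. Choose a nonzero row of $CB$, of norm $\lambda$. For $t\in I_l$, the corresponding entry of $y(t+1)/|y(t)|$ is Gaussian given $\mathcal F_t$, with standard deviation $\lambda\varepsilon_l\ge\lambda(2t)^{-1/4}$. Therefore
$$\mathbb P\big(|y(t+1)|\le t^{-3}|y(t)|\big)\le\lambda^{-1}(2t)^{1/4}t^{-3}.$$
These probabilities are summable and $y(t)$ does not vanish. So a.s. there is $c_3>0$ with $|y(t+1)|\ge c_3t^{-3}|y(t)|$ for all $t\ge1$. Hence, for large $k$,
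$$|y(t+1)|\ge2^{-4k}|y(t)|,\qquad1\le t<T.\tag{11}$$

Now define
$$g(t)=\log_2|y(t)|-2t\log_2k,\qquad\bar g(t)=\max_{t\le s\le T}g(s).$$
For large $k$, (10) gives $\bar g(1)-\bar g(T)\ge g(1)+T\ge T/2$, and (11) gives $g(t)-g(t+1)\le5k$.

Call $t\in\{1,\ldots,T-1\}$ *good* if $g(t)=\bar g(t)$. The difference $\bar g(t)-\bar g(t+1)$ is zero if $t$ is not good, and is at most $5k$ if $t$ is good. So there are at least $T/(10k)$ good times. At most $kd_k$ of them lie outside $J_1\cup\cdots\cup J_k$. Thus, for large $k$, some $J_l$ with $l\le k$ contains at least $T/(20k^2)$ good times.

At a good time, $|y(t+j)|\le k^{2j}|y(t)|$ for $0\le j\le T-t$. A good $t\in J_l$ therefore has $Y_i(t)^2\le k^{4d_k+4}$ for all $i$. It follows that $S_l\ge T/(40k^{4d_k+6})$, which proves the claim. ∎

To remove the effect of the nominal gain, define recursively
$$\hat G^k_j=\hat H^k_j-\sum_{i=0}^{j-1}\hat G^k_{j-1-i}K_k\hat H^k_i,\qquad0\le j\le d_k.\tag{12}$$

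**Proposition 1.** *Almost surely, $b(k)\to\infty$ and*
$$\max_{j\le d_{b(k)}}\big\|\hat G^{b(k)}_j-CA^jB\big\|=\tilde O(\varepsilon_k).$$

*Proof.* Write $b=b(k)$. Since $S_b\le2^b$, Lemma 5 gives $b\to\infty$. Since $b\le k$, Lemmas 4 and 5 give
$$e:=\max_{j\le d_b}\|\hat H^b_j-H^b_j\|=\tilde O(\varepsilon_k).$$
Put $G_j=CA^jB$. Expanding $(A+BK_bC)^j$ shows that
$$G_j=H^b_j-\sum_{i=0}^{j-1}G_{j-1-i}K_bH^b_i .$$
For large $k$ and $j\le d_b$, the norms of $G_j$ and $\hat H^b_j$ are at most $k^{3d_k}$. Let $e_j$ be the maximum of $e$ and of $\|\hat G^b_i-G_i\|$ over $i\le j$. Subtracting the last identity from (12) gives $e_0=e$ and
$$e_j\le(1+2d_kk^{3d_k+1})\,e_{j-1}.$$
Hence $e_{d_b}=\tilde O(e)$. ∎

## V. MRAC with Disturbed Online Data

### A. Necessary and sufficient conditions for existence

**Theorem 1.** *There is an adaptive law $\mathcal L$, depending only on $(A_{\rm m},B_{\rm m})$ and $m$ and satisfying $v(t)=0$ for $t\ge1$, such that the following are equivalent for every controllable plant (1).*

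1. *Some adaptive law achieves $\mu(t)\to0$ with positive probability, for some $x(0)$, $r$ and $w$.*
2. *The matching equations (3) have a solution.*
3. *The law $\mathcal L$ achieves $\mu(t)\to0$ a.s., for all $x(0),\hat K(0),\hat L(0)$ and all $r,w\in\mathcal E$.*

*Proof.* 1) ⇒ 2): Along a convergent run, the columns of $[A_{\rm m}-A_{\rm s}\ \ B_{\rm m}]$ are limits of vectors in the closed subspace $\operatorname{im}B_{\rm s}$. So (3) is solvable, as in [1].

2) ⇒ 3): This follows from Theorem 2 below.

3) ⇒ 1): This is immediate. ∎

### B. Design of the adaptive law

The law $\mathcal L$ uses (7) with $y=x$, $d_k=n$ and $F_1=0$. Controllability gives $B_{\rm s}\ne0$, so Section IV applies with $C=I$ and $\eta=0$. There are two rules.

**Update.** At time $2^k$, write $\hat G_j=\hat G^{b(k)}_j$ and compute
$$\hat B=\hat G_0,\qquad\hat A=[\hat G_1\ \cdots\ \hat G_n]\,[\hat G_0\ \cdots\ \hat G_{n-1}]^\dagger,$$
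$$\bar F=(\hat B^\top\hat B+\varepsilon_kI)^{-1}\hat B^\top[A_{\rm m}-\hat A\quad B_{\rm m}].\tag{13}$$
Set $F_{k+1}=\bar F$ if $\|\bar F\|\le k+1$, and $F_{k+1}=0$ otherwise.

**Early exit.** Let $\tau=n+m$ and $T_0=\tau+n+1$. At time $T_0$, test whether $\operatorname{col}(X_-(\tau),U_-(\tau))$ is nonsingular and whether
$$[\tilde A\ \ \tilde B]=X_+(\tau)\operatorname{col}(X_-(\tau),U_-(\tau))^{-1}$$
satisfies $x(T_0)=\tilde Ax(T_0-1)+\tilde Bu(T_0-1)$. If both hold, replace (7) for all $t\ge T_0$ by
$$[\hat K(t)\ \ \hat L(t)]=\tilde B^\dagger[A_{\rm m}-\tilde A\quad B_{\rm m}],\qquad v(t)=0.$$

**Remark 1.** The early exit serves only to give finite-time convergence without noise. The regularization in (13) avoids the need to know the rank of $B_{\rm s}$, so (3) may have infinitely many solutions.

**Remark 2.** Suppose that only $x+\eta$ is measured, with $\eta\in\mathcal E$. This signal satisfies (1) with the disturbance $w(t)+\eta(t+1)-A_{\rm s}\eta(t)$. Measurement noise is therefore covered.

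### C. Convergence to a matching solution

**Theorem 2.** *Suppose that (3) is solvable, and let $F^*=B_{\rm s}^\dagger[A_{\rm m}-A_{\rm s}\ \ B_{\rm m}]$ be its minimum-norm solution. For all initial conditions and all $r,w\in\mathcal E$, the law $\mathcal L$ satisfies a.s.*
$$\big\|[\hat K(t)\ \ \hat L(t)]-F^*\big\|=O\big(t^{-1/4}(\log t)^{c_n}\big),\tag{14}$$
*where $c_n$ depends only on $n$. The same bound holds for $\mu(t)$. If $w(t)=0$ for $t\le2n+m$, then a.s. the gains equal $F^*$ for all $t\ge2n+m+1$.*

*Proof.* We first analyze the law without the early exit. The controllability matrix has full row rank, and the pseudoinverse is Lipschitz near such a matrix. Proposition 1 therefore gives
$$e:=\max\{\|\hat A-A_{\rm s}\|,\|\hat B-B_{\rm s}\|\}=\tilde O(\varepsilon_k).$$

Put $V=(\hat B^\top\hat B+\varepsilon_kI)^{-1}$ and $W=V\hat B^\top$, so that $\|\varepsilon_kV\|\le1$. Let $\sigma$ be the least nonzero singular value of $B_{\rm s}$. For large $k$, each singular value $s$ of $\hat B$ satisfies $s\ge\sigma/2$ or $s\le e$. Hence
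$$\|W\|=\max_s\frac s{s^2+\varepsilon_k}\le\max\Big\{\frac2\sigma,\frac e{\varepsilon_k}\Big\}=\tilde O(1).$$

The columns of $F^*$ lie in $\operatorname{im}B_{\rm s}^\top$, so $F^*=B_{\rm s}^\top Z$ for a fixed matrix $Z$. Using $W\hat B=I-\varepsilon_kV$, we obtain
$$\bar F-F^*=W\big([A_{\rm m}-\hat A\ \ B_{\rm m}]-\hat BF^*\big)-\varepsilon_kWZ-\varepsilon_kV(B_{\rm s}-\hat B)^\top Z.$$
The first parenthesis is $O(e)$ because $F^*$ solves (3). All three terms are thus $\tilde O(\varepsilon_k)$. In particular, $F_{k+1}=\bar F$ for large $k$. For $t\in I_{k+1}$ we have $k\le\log_2t$ and $\varepsilon_k\le(t/2)^{-1/4}$. Together with (8), this gives (14).

Next we show that a.s. the early exit is taken only if $(\tilde A,\tilde B)=(A_{\rm s},B_{\rm s})$. Condition on $\mathcal F_\tau$, and suppose that the data matrix is nonsingular. Then $x(\tau)$, $\Delta_A=\tilde A-A_{\rm s}$ and $\Delta_B=\tilde B-B_{\rm s}$ are fixed. The test requires
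$$\Delta_Ax(\tau+n)+\Delta_Bu(\tau+n)=w(\tau+n).$$
This is an affine equation in $\operatorname{col}(u(\tau),\ldots,u(\tau+n))$, with linear part
$$[\Delta_AA_{\rm s}^{n-1}B_{\rm s}\ \ \cdots\ \ \Delta_AB_{\rm s}\ \ \Delta_B].$$
By controllability, the linear part is nonzero unless $\Delta_A=0$ and $\Delta_B=0$. Each input has a density given the past, so these inputs have a joint conditional density. A wrong model therefore passes the test with probability zero. Consequently, if the exit is taken, the gains a.s. equal $F^*$ from $T_0$ on. If it is not taken, the run is the one analyzed above.

Finally, let $w(t)=0$ for $t<T_0$. The determinant of the data matrix is a polynomial in $u(0),\ldots,u(\tau-1)$, and by Lemma 1 it is not the zero polynomial. These inputs have a joint density, so the determinant is a.s. nonzero. Then $(\tilde A,\tilde B)=(A_{\rm s},B_{\rm s})$ and the test is passed. ∎

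### D. Stability and boundedness of the closed-loop signals

We compare $x$ with the response under ideal gains,
$$x_\star(t+1)=A_{\rm m}x_\star(t)+B_{\rm m}r(t)+w(t),\qquad x_\star(0)=x(0).$$

**Theorem 3.** *Suppose that (3) is solvable and that $r$ and $w$ are bounded. Under $\mathcal L$, the following hold a.s.*

1. *The signals $x$ and $u$ are bounded, and $|x(t)-x_\star(t)|=O(t^{-1/4}(\log t)^{c_n})$.*
2. *If $w(t)\to0$, then $x(t)-x_{\rm m}(t)\to0$.*
3. *If $r$ and $w$ are square summable, then so are $x$ and $u$.*

*Proof.* By Theorem 2, the gains are bounded and $A_{\rm s}+B_{\rm s}\hat K(t)\to A_{\rm m}$. Lemma 3 with $f=B_{\rm s}(\hat Lr+v)+w$ gives boundedness and, by Young's convolution inequality, statement 3). The difference $z=x-x_\star$ then satisfies $z(t+1)=A_{\rm m}z(t)+O(\mu(t))$ for $t\ge1$. Lemma 3 and (14) give the stated rate. Finally, $x_\star-x_{\rm m}$ is the state of a stable system driven by $w$, which gives 2). ∎

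### E. Limits of adaptation

**Theorem 4.** *Let $(A_{\rm s},B_{\rm s})$ be controllable with (3) solvable. Fix $x(0)$, a bounded reference $r$ and $\delta>0$. Let $\mathcal N$ be the set of controllable plants with solvable matching equations in any given neighborhood of $(A_{\rm s},B_{\rm s})$. There is $a>0$, depending only on $(A_{\rm m},B_{\rm m})$, $\sup|r|$ and $\delta$, such that the following hold for every adaptive law.*

1. *If the law is deterministic, then $\mu(t)\not\to0$ for some plant in $\mathcal N$ and some $w$ with $\sup|w|\le\delta$.*
2. *For some plant in $\mathcal N$ and some $w$ with $\sup|w|\le\delta$, we have $\limsup_{t\to\infty}t^{1/4}\mu(t)\ge a$ with positive probability.*
3. *For some plant in $\mathcal N$ and some $w$ with $|w(t)|\le t!$, we have $\mu(t)\not\to0$ with positive probability.*

The proof uses Le Cam's two-point method [14]. As in the lower bound of [15] for linear-quadratic control, we compare plants that the ideal feedback cannot distinguish.

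Fix a nonnegative $C^1$ function $\phi$ supported in the unit ball of $\mathbb R^n$, with $\int\phi^2=1$. Put $\kappa=\int|\nabla\phi|^2$. Let $\omega(0),\omega(1),\ldots$ have density $\phi^2$ and be independent of each other and of the seed.

**Lemma 6.** *Let $\sigma_t>0$ and $\alpha_t\ge0$ be constants, and let $f_t,f'_t$ be Borel functions of the seed and $x(0),\ldots,x(t)$. Let $P$ and $P'$ be the joint distributions of the seed and the path for*
$$x(t+1)=f_t+\sigma_t\omega(t)\qquad\text{and}\qquad x(t+1)=f'_t+\sigma_t\omega(t),$$
*started from the same $x(0)$. Let $\Omega$ be an event determined by the seed and the path up to time $T\le\infty$. If $|f'_t-f_t|\le\alpha_t$ on $\Omega$ for all $t<T$, then*
$$|P(\Omega)-P'(\Omega)|^2\le\kappa\sum_{t<T}\alpha_t^2/\sigma_t^2 .$$

*Proof.* Let $Q$ be the distribution for a third recursion, which uses $f'_t$ when $|f'_t-f_t|\le\alpha_t$ and $f_t$ otherwise. Drive the second and third recursions by the same seed and the same $\omega$. If either path lies in $\Omega$, the two paths agree up to time $T$. Hence $P'(\Omega)=Q(\Omega)$.

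For every $z\in\mathbb R^n$,
$$\int\phi(y)\phi(y+z)\,dy=1-\tfrac12\int(\phi(y+z)-\phi(y))^2dy\ge1-\tfrac\kappa2|z|^2.$$
So, given any past, the one-step densities under $P$ and $Q$ have Hellinger affinity at least $1-\kappa\alpha_t^2/(2\sigma_t^2)$. For finite $T$, integrate out $x(T),\ldots,x(1)$ in turn. The affinity $\rho$ of $P$ and $Q$ up to time $T$ then satisfies
$$\rho\ge1-\frac\kappa2\sum_{t<T}\alpha_t^2/\sigma_t^2 .$$
By the Cauchy–Schwarz inequality, their squared total variation distance is at most $1-\rho^2\le2(1-\rho)$. The distance for $T=\infty$ is the supremum of the distances for finite $T$. ∎

*Proof of Theorem 4.* Let $(K,L)$ solve (3), and put $\beta=\|B_{\rm m}\|>0$ and $\bar r=\sup|r|$. Consider the plants
$$A_\theta=A_{\rm s}+(1-e^\theta)B_{\rm s}K,\qquad B_\theta=e^\theta B_{\rm s},\qquad0\le\theta\le\theta_0 .$$
They are controllable, and $(K,e^{-\theta}L)$ solves their matching equations. Choose $\theta_0\in(0,1/2]$ so small that they lie in $\mathcal N$ and $\theta_0\beta\bar r\le\delta/2$. With $\psi(t)=B_{\rm s}(u(t)-Kx(t))$, plant $\theta$ reads
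$$x(t+1)=A_{\rm m}x(t)+e^\theta\psi(t)+w(t).\tag{15}$$
Let $\mu_\theta$ denote its matching error. We regard the gains, $v$, $\psi$ and every $\mu_\theta$ as functions of the seed and the state path. For $\theta'=\theta+h\le\theta_0$ with $h>0$, the identity
$$(e^h-1)B_{\rm m}=(B_{\theta'}\hat L-B_{\rm m})-e^h(B_\theta\hat L-B_{\rm m})$$
gives
$$h\beta\le\mu_{\theta'}(t)+2\mu_\theta(t)\quad\text{for all }t.\tag{16}$$

*Statement 1).* Run the law on plant $0$ with $w=0$. If $\mu_0\not\to0$, we are done. Otherwise $x$ is bounded by Lemma 3, and so is $\psi$ by (15). Plant $\theta$ with the disturbance $(1-e^\theta)\psi$ produces the same path, and hence the same gains. For small $\theta>0$ this disturbance is bounded by $\delta$. By (16), $\mu_\theta\not\to0$.

*Statement 2).* Put $R=1+\bar r+(\beta\bar r+\delta)\sum_{j\ge0}\|A_{\rm m}^j\|$, and choose $a>0$ with
$$3072\,\kappa a^4R^2/(\beta\delta)^2<1/4.\tag{17}$$
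Suppose that the statement fails. Let $P_\theta$ be the distribution for plant $\theta$ with
$$w(t)=\tfrac\delta2\,\omega(t)-\theta B_{\rm m}r(t).$$
This disturbance is bounded by $\delta$. By Fubini's theorem, $\limsup t^{1/4}\mu_\theta(t)<a$ holds $P_\theta$-a.s. Then $x$ is bounded by Lemma 3, so
$$x(t+1)=A_{\rm m}x(t)+B_{\rm m}r(t)+w(t)+o(1).$$
It follows that $|x(t)|+|r(t)|\le R$ for all large $t$.

For positive integers $N,N'$ and $T\ge N$, let $\Omega_\theta^T$ be the event on which $|\psi(t)|\le N'$ for $t<N$ and
$$v(t)=0,\qquad|x(t)|+|r(t)|\le R,\qquad\mu_\theta(t)\le at^{-1/4}\qquad(N\le t\le T).$$
For each $\theta$, some pair $(N,N')$ gives $P_\theta(\Omega^T_\theta)\ge3/4$ for all $T$. There are countably many pairs, so one pair works for uncountably many $\theta$. Fix it. Among these $\theta$ there are values $\theta$ and $\theta'=\theta+h$ with $h>0$ arbitrarily small. Take
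$$T=\big\lceil(4a/(h\beta))^4\big\rceil,$$
which exceeds $N$ for small $h$. Since $3aT^{-1/4}<h\beta$, inequality (16) shows that $\Omega^T_\theta$ and $\Omega^T_{\theta'}$ are disjoint. Hence
$$P_\theta(\Omega_\theta^T)-P_{\theta'}(\Omega_\theta^T)\ge1/2.\tag{18}$$

Now apply Lemma 6 with $\sigma_t=\delta/2$. Here $f_t=A_{\rm m}x+e^\theta\psi-\theta B_{\rm m}r$, and $f'_t$ is the same expression with $\theta'$. Thus
$$f'_t-f_t=(e^h-1)(e^\theta\psi-B_{\rm m}r)+(e^h-1-h)B_{\rm m}r.$$
When $v(t)=0$,
$$e^\theta\psi-B_{\rm m}r=(A_\theta+B_\theta\hat K-A_{\rm m})x+(B_\theta\hat L-B_{\rm m})r.$$
On $\Omega^T_\theta$ we may therefore take $\alpha_t=O(h)$ for $t<N$ and $\alpha_t=2haRt^{-1/4}+h^2\beta R$ for $N\le t<T$. This gives
$$\sum_{t<T}\alpha_t^2\le O(h^2)+16h^2a^2R^2\sqrt T+2h^4\beta^2R^2T .$$
As $h\to0$, the right side tends to $768a^4R^2/\beta^2$. For small $h$, Lemma 6 and (17) contradict (18).

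*Statement 3).* Suppose that it fails, and let $P_\theta$ now correspond to $w(t)=t!\,\omega(t)$. Then $\mu_\theta\to0$ holds $P_\theta$-a.s. Along such a path, $|x(t+1)|\le c|x(t)|+c\,t!$ for some $c$. So $x(t)$, and hence $\psi(t)$, is $O((t-1)!)$. Define
$$\Omega_\theta=\{\mu_\theta\to0\ \text{ and }\ |\psi(t)|\le N\,t!/(t+1)\text{ for all }t\}.$$
For some integer $N$, uncountably many $\theta$ satisfy $P_\theta(\Omega_\theta)\ge3/4$. These events are disjoint by (16). For any two such values, Lemma 6 with $T=\infty$ and $\sigma_t=t!$ gives
$$\frac14\le\kappa N^2(e^{\theta'}-e^\theta)^2\sum_{t\ge0}\frac1{(t+1)^2}.$$
This is false when the two values are close enough. ∎

### F. Discussion on excitation and noise assumptions

It is remarked in [2] that exact convergence is in general impossible with noise. In discrete time, Theorem 4 proves this for deterministic laws, while Theorem 1 shows that randomization removes the obstruction. No signal-to-noise ratio or rank condition on the data is assumed.

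The disturbance cannot be allowed to react to the trajectory. If it could, the choice $w=(1-e^\theta)\psi$ in (15) would turn plant $\theta$ into plant $0$. Unmodeled dynamics are therefore outside our results.

The term $\varepsilon_k\Xi(t)x(t)$ does excite the plant, but it is a vanishing fraction of the state. If $r$ and $w$ are square summable, Theorem 3 shows that the whole input-state trajectory has finite energy. The gains still converge exactly. Conversely, by Theorem 4, even a persistently exciting reference cannot improve the worst-case exponent.

Without noise, the law of [1] retains some advantages. It is deterministic, its data become informative within $n+m$ steps, and it need not identify the plant. The law $\mathcal L$ does identify the plant. Its guarantees under disturbances are asymptotic and assume exact arithmetic, and its transients may be large.

## VI. MRAC with Input-Output Data

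Now suppose that only $y=C_{\rm s}x+\eta$ is measured. The order of the plant (1) is unknown, and neither controllability nor observability is assumed. The model (2) may have any order, with $A_{\rm m}$ Schur and output $y_{\rm m}=C_{\rm m}x_{\rm m}$.

Fix a controller lag $\ell\ge1$. Let $\zeta(t)$ stack the values of $y,u,r$ at times $t-1,\ldots,t-\ell$, with $\zeta(0)=0$. Then
$$\zeta(t+1)=E_0\zeta(t)+E_yy(t)+E_uu(t)+E_rr(t)$$
for known matrices with $E_u\ne0$. With $\chi=\operatorname{col}(y,\zeta)$, the controller is
$$u(t)=\hat K(t)\chi(t)+\hat L(t)r(t)+v(t).$$
Define
$$\mathcal A=\begin{bmatrix}A_{\rm s}&0\\E_yC_{\rm s}&E_0\end{bmatrix},\quad\mathcal B=\begin{bmatrix}B_{\rm s}\\E_u\end{bmatrix},\quad\mathcal C=\begin{bmatrix}C_{\rm s}&0\\0&I\end{bmatrix},\quad\mathcal D=\begin{bmatrix}0\\E_r\end{bmatrix}.$$

**Definition 3.** A gain $F=[K\ L]$ is an *output matching solution* if $\mathcal A+\mathcal BK\mathcal C$ is Schur and
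$$[C_{\rm s}\ \ 0]\,(\mathcal A+\mathcal BK\mathcal C)^j(\mathcal BL+\mathcal D)=C_{\rm m}A_{\rm m}^jB_{\rm m}\quad\text{for all }j\ge0 .$$

In other words, the closed loop is internally stable and has the transfer matrix of the model.

**Lemma 7.** *Suppose that the true plant admits an output matching solution. Let $F$ be an output matching solution for a plant $(A,B,C)$ with $CA^jB=C_{\rm s}A_{\rm s}^jB_{\rm s}$ for all $j\ge0$. Then $F$ is also one for the true plant.*

*Proof.* The matrices $\mathcal C\mathcal A^j\mathcal B$ and $\mathcal C\mathcal A^j\mathcal D$ are the impulse responses from $u$ and $r$ to $\chi$. They depend on the plant only through its Markov parameters. Hence the same holds for the equalities in Definition 3.

For any plant $(A,B,C)$, the closed-loop characteristic polynomial is
$$\det(zI-A)\det(zI-E_0)\det\big(I-K\mathcal C(zI-\mathcal A)^{-1}\mathcal B\big).$$
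The last factor depends only on $K$ and the Markov parameters. By the Kalman decomposition, the polynomial therefore equals $h(z)\pi_K(z)$. Here $\pi_K$ is the closed-loop polynomial for a minimal realization, and the polynomial $h$ collects the hidden modes and does not depend on $K$.

Since $K$ stabilizes the other plant, the roots of $\pi_K$ lie in the open unit disk. Since some gain stabilizes the true plant, so do the roots of its polynomial $h$. ∎

**Theorem 5.** *There is an adaptive law that uses only $y,u,r$, depends only on $(A_{\rm m},B_{\rm m},C_{\rm m})$, $m$ and $\ell$, and satisfies $v(t)=0$ for $t\ge1$, with the following property. For every plant, every $x(0)$ and all $r,w,\eta\in\mathcal E$, the gains converge a.s. to an output matching solution if and only if one exists.*

*In that case, bounded $r,w,\eta$ give a.s. bounded $x$ and $u$. If in addition $w(t),\eta(t)\to0$, then $y(t)-y_{\rm m}(t)\to0$ a.s.*

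The law searches along a curve of controllers, an idea that goes back to Mårtensson [16]. It establishes existence, and we claim neither a rate nor computational efficiency.

*Proof.* Necessity is immediate. For sufficiency, note that $\operatorname{col}(x,\zeta)$ and $\chi$ satisfy (6) with the matrices $(\mathcal A,\mathcal B,\mathcal C)$. The disturbances are $\operatorname{col}(w,E_y\eta+E_rr)$ and $\operatorname{col}(\eta,0)$, which lie in $\mathcal E$. Moreover $\mathcal C\mathcal B\ne0$, since $E_u\ne0$.

Use (7) with $d_k=\lceil\log_2(k+1)\rceil$. Let $\hat g^k_j$ consist of the rows of $\hat G^{b(k)}_j$ that correspond to $y$. By Proposition 1, for any admissible nominal gains, a.s. $d_{b(k)}\to\infty$ and
$$\max_{j\le d_{b(k)}}\|\hat g^k_j-C_{\rm s}A_{\rm s}^jB_{\rm s}\|\le\sqrt{\varepsilon_k}\quad\text{for all large }k.\tag{19}$$

*Choice of the nominal gains.* For positive integers $n'$ and $N$, consider the tuples $(A,B,C,F)$ such that:

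- the plant $(A,B,C)$ has order $n'$, and all four matrices have norm at most $N$;
- $F$ is an output matching solution for this plant, with closed-loop spectral radius at most $N/(N+1)$.

These tuples form a compact set. List all such sets as $\mathcal K_1,\mathcal K_2,\ldots$. Also fix a continuous surjection $\gamma$ from $[0,\infty)$ onto the space of gains, obtained by concatenating space-filling curves.

Say that a tuple *fits at stage $k$* if $\|CA^jB-\hat g^k_j\|\le\sqrt{\varepsilon_k}$ for all $j\le d_{b(k)}$. Let $i_k$ be the least $i\le k$ such that $\mathcal K_i$ contains a fitting tuple. Let $s_k$ be the least $s$ such that $\gamma(s)$ is the gain of a fitting tuple in $\mathcal K_{i_k}$. By compactness, this minimum is attained. Also by compactness, for given $b(k)$, the existence of a fitting tuple in $\mathcal K_i$ with gain in $\gamma([0,s])$ is a closed condition on the estimates. So these choices are Borel.

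Set $F_1=0$. Set $F_{k+1}=\gamma(s_k)$ if this gain is defined and has norm at most $k+1$, and $F_{k+1}=0$ otherwise.

*Convergence.* Call a tuple *exact* if it has the true Markov parameters. By (19), all exact tuples fit at all large stages. Also, any limit of tuples that fit at stages tending to infinity is exact.

Since the true plant admits a solution, there is a least $i^*$ such that $\mathcal K_{i^*}$ contains an exact tuple. By compactness, the finitely many earlier sets contain no fitting tuple for large $k$. Hence $i_k=i^*$ for large $k$.

Let $s^*$ be the least $s$ such that $\gamma(s)$ is the gain of an exact tuple in $\mathcal K_{i^*}$. Then $s_k\le s^*$ for large $k$. If $s$ is a limit point of $(s_k)$, compactness shows that $\gamma(s)$ is the gain of an exact tuple in $\mathcal K_{i^*}$, so $s\ge s^*$. Thus $s_k\to s^*$. By (8), the gains converge to $[K\ L]=\gamma(s^*)$, which is an output matching solution by Lemma 7.

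*Signals.* For bounded $r,w,\eta$, Lemma 3 shows that $X=\operatorname{col}(x,\zeta)$ is bounded, and hence so is $u$. If also $w,\eta\to0$, then
$$X(t+1)=(\mathcal A+\mathcal BK\mathcal C)X(t)+(\mathcal BL+\mathcal D)r(t)+o(1).$$
This system and the model are both stable and have the same impulse response from $r$ to the output. Therefore $y-y_{\rm m}\to0$. ∎

## VII. Conclusions

For controllable plants, solvability of the matching equations remains necessary and sufficient for exact gain convergence under exogenous disturbances of at most exponential growth, provided that the adaptive law may randomize. One probing sample and a vanishing perturbation of the feedback gain suffice, because the closed loop then generates informative data for every such disturbance. Among laws with finitely supported probing, randomization is unavoidable and the exponent $1/4$ is optimal. Convergence also holds with input-output data, for controllers of a given lag. The optimal logarithmic factor, bounds on the transient, and an efficient output-feedback law remain open.
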